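# Convex Polynomials as Compositions of a Single Graph-Convex Mapping

Claude

*Autonomous unpublished manuscript*

We exhibit one closed convex cone $Q\subset\mathbb R^3$ that generates all convex polynomials. If a polynomial is convex on $\mathbb R^n$, then its epigraph is obtained from finitely many copies of $Q$ by taking a product, an affine section and a projection. Equivalently, its profile mapping is a composition of mappings with affine graphs and copies of one sublinear mapping from $\mathbb R^2$ to $\mathbb R$. No curvature or sum-of-squares condition is imposed. The number of copies has a bound, which we do not make explicit, depending only on $n$ and the degree. The cone $Q$ is explicit, but it is not semialgebraic. For a closed convex semialgebraic cone $K$, the $K$-epigraphs of all $K$-convex polynomial mappings have such representations if and only if $K$ is polyhedral.

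## 1. Introduction

Pennanen [15] organizes convex calculus around the composition of graph-convex mappings. Sums, images, inverse images and monotone compositions of convex functions are all instances of this operation. Conic modeling [3] and disciplined convex programming [9] apply the same rules to a library of basic sets and functions. This raises a question of completeness: can a fixed finite library generate a class as large as that of all convex polynomials?

We show that it can, and that the perspective of one convex function of one variable is enough. Let $\varphi(t)=t^2$ for $t\le0$. For $t>0$, let $\varphi$ be the piecewise linear function that agrees with $t^2$ at the powers of two:

$$\varphi(t)=3\cdot2^jt-2\cdot4^j\qquad\text{for }2^j\le t\le2^{j+1},\ j\in\mathbb Z.$$

Define

$$Q=\operatorname{cl}\operatorname{pos}\{(1,t,r)\mid r\ge\varphi(t)\}\subset\mathbb R^3.$$

A set $C\subset X$ will be called *$Q$-representable* if it is the projection to $X$ of $L\cap(X\times Q^m)$ for some $m$ and some affine set $L$. Our main result, Theorem 7.1, says that *the epigraph of every polynomial that is convex on $\mathbb R^n$ is $Q$-representable*, with $m$ bounded in terms of $n$ and the degree. The dimension of $Q$ cannot be lowered, since closed convex cones in the plane generate only polyhedra. The result resembles Kolmogorov's superposition theorem [12], but here every step of the construction preserves convexity.

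As in [15], a function $f$ is called *$K$-convex* if its $K$-epigraph

$$\operatorname{epi}_Kf=\{(x,u)\mid f(x)-u\in K\}$$

is convex. The main result extends to $K$-convex polynomial mappings when $K$ is polyhedral. Theorem 7.2 shows that this is the exact range among closed convex semialgebraic cones. For any other such $K$, there is a $K$-convex quadratic mapping whose $K$-epigraph cannot be built from three-dimensional cones of any kind.

Earlier representation theorems need additional hypotheses. Helton and Nie [10] obtain semidefinite representations under sos-convexity, or under strict curvature conditions for compact sets, and Nie [14] gives matrix-valued versions. The matrices in these constructions grow with the data, and a convex polynomial need not be sos-convex [1]. The closest results are those of Scheiderer. He proved that the three-dimensional second-order cone generates every closed convex semialgebraic set in the plane [20], and every compact convex semialgebraic set with Nash-smooth boundary of strictly positive curvature [21]. A convex polynomial, however, may have a singular Hessian on a complicated set, and it may degenerate at infinity. For convex semialgebraic sets in general there is no finite library; see Fawzi [7], Averkov [2] and Saunderson [18]. Even all the semidefinite cones together do not suffice [19].

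Following the factorization principle of Yannakakis [22] and Gouveia, Parrilo and Thomas [8], we prove the theorem by decomposing the Bregman distance

$$D(x,y)=p(x)-p(y)-\langle\nabla p(y),x-y\rangle\tag{1.1}$$

of a convex polynomial $p$. We use Scheiderer's tensor evaluation [20], in which $x$ and $y$ have coordinates in two real closed fields, and his way of absorbing infinitesimal errors into squared differences [21]. We also use the fact that $\sqrt D$ behaves like a distance, which is familiar from Bruna, Nagel and Wainger [5].

The proof has two further ingredients. An induction on the base field resolves the degeneracies of $D$ one scale at a time, leaving at each scale a function of the ratio of two radii. A partition of the radii that is periodic in their logarithm then decomposes all these functions by means of $Q$. The powers of two are needed only in this last step. We do not decide whether finitely many semialgebraic cones could replace $Q$.

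Section 2 collects facts about real closed fields. Section 3 treats functions of a ratio. Sections 4 and 5 prepare the induction, which is carried out in Section 6. Section 7 contains the representation theorems.

## 2. Preliminaries

The letters $k,F,G,M$ denote real closed fields containing $\mathbb R$. We use Tarski's transfer principle freely [4], and we denote a semialgebraic set and its extensions to larger fields by the same letter.

We write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a\ll b$ if this holds for every real $C>0$. If $a\lesssim b\lesssim a$, we write $a\approx b$. The ring $O_F=\{a\in F\mid a\lesssim1\}$ is a valuation ring with maximal ideal $\mathfrak m_F=\{a\mid a\ll1\}$ and residue map $\operatorname{st}:O_F\to\mathbb R$. Its valuation is denoted by $v$. The value group $\Gamma_F$ is an ordered vector space over $\mathbb Q$.

Let $F$ and $G$ extend $k$, and put $A=F\otimes_kG$. For $a\in F$ and $b\in G$ we write $ab$ for $a\otimes b$. A *point* of $A$ is a $k$-algebra homomorphism from $A$ to a real closed extension of $k$. A relation holds *everywhere* if it holds at every point, with constants independent of the point. A *rectangle over $k$* is a product $Y\times Y'$ of semialgebraic sets defined over $k$.

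**Lemma 2.1.** *Let $a$ and $b$ be tuples in $F$ and $G$.*

(i) *If $R$ is semialgebraic over $k$ and $(a,b)\in R$ everywhere, then $(a,b)$ lies in a rectangle over $k$ contained in $R$.*

(ii) *An element of $A$ that vanishes everywhere is zero.*

**Proof.** If (i) fails, the sets $(Y\times Y')\setminus R$ with $a\in Y$ and $b\in Y'$ have the finite intersection property. They then have a common element $(\bar a,\bar b)$ in some $M$. The tuples $\bar a$ and $\bar b$ satisfy the same sign conditions over $k$ as $a$ and $b$. After $M$ is enlarged, the assignments $a\mapsto\bar a$ and $b\mapsto\bar b$ extend to embeddings of $F$ and $G$. This gives a point at which $(a,b)\notin R$.

If $\sum a_ib_i$ vanishes everywhere, then (i) places $a$ and $b$ in orthogonal subspaces defined over $k$. This proves (ii). □

Fix a collection $\mathcal R$ of semialgebraic sets over $k$. Call $(a,b)$ *good* if there are $R\in\mathcal R$ and further tuples $a'$ in $F$ and $b'$ in $G$ such that $(a,a',b,b')\in R$ everywhere. A *good rectangle* is obtained from a rectangle contained in some $R\in\mathcal R$ by projecting away the coordinates $a'$ and $b'$.

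**Lemma 2.2.** *Goodness is not affected by enlarging $F$ and $G$. All pairs in a rectangle $Y\times Y'$, for all $F$ and $G$, are good if and only if finitely many good rectangles cover $Y\times Y'$. If this holds over a real closed extension of $k$, it holds over $k$.*

**Proof.** By Lemma 2.1(i), a pair is good if and only if it lies in a good rectangle. This gives the first claim, and the second follows by the finite intersection argument used above. That given finitely many rectangles are good and form a cover is a first-order condition on the coefficients of the polynomials describing them. Tarski's principle therefore gives the last claim. □

For an ordered $\mathbb Q$-vector space $\Gamma$, the *Hahn field* $\mathbb R((\Gamma))$ consists of the series $\sum c_\delta T^\delta$ with well-ordered support. It is real closed.

**Lemma 2.3.** *Let $k=\mathbb R((\Gamma))$, where $\Gamma=0$ is allowed, and let $F\supset k$.*

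(i) *The field $F$ embeds over $k$ in $\mathbb R((\Gamma_F))$. A given $u>0$ with $v(u)\notin\Gamma$ can be sent to $T^{v(u)}$.*

(ii) *Every finite-dimensional $k$-subspace of $F$ has a basis whose valuations are distinct modulo $\Gamma$. One basis element may be prescribed.*

**Proof.** The positive elements of $F$ form a multiplicative $\mathbb Q$-vector space. Hence $\delta\mapsto T^\delta$ extends from $\Gamma$ to a section of $v$ whose image contains $u$. Both $F$ and $\mathbb R((\Gamma_F))$ are immediate extensions of the valued field generated by $k$ and this section. Part (i) now follows from the uniqueness of maximal immediate extensions in residue characteristic zero [11].

For (ii), note that the series supported on a fixed coset of $\Gamma$ form a one-dimensional space over $k$. Take a first basis element $a_1$. Subtract multiples of it from the other basis elements so as to remove all their terms with exponents in $v(a_1)+\Gamma$. Then continue with the remaining elements. □

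Let $k=\mathbb R((\Gamma))\subset F=\mathbb R((\Gamma_F))$, and let $\lambda:\Gamma_F\to\mathbb R$ be additive and zero on $\Gamma$. Then

$$\partial\sum c_\delta T^\delta=\sum\lambda(\delta)c_\delta T^\delta\tag{2.1}$$

is a $k$-linear derivation with $\partial a\lesssim a$ and $\partial O_F\subset\mathfrak m_F$. For real $h$, the map $e^{h\partial}$ that multiplies each $T^\delta$ by $e^{h\lambda(\delta)}$ is a $k$-automorphism preserving $v$. If $h$ is an infinitesimal in a larger Hahn field $M$, the series $\sum_jh^j\partial^ja/j!$ is summable by Neumann's lemma [13]. It defines a $k$-embedding $e^{h\partial}:F\to M$, and

$$e^{h\partial}a-a-h\,\partial a-\tfrac12h^2\partial^2a\lesssim h^3a.\tag{2.2}$$

## 3. Decomposable kernels

A *kernel* is a real function on a product of two sets. It is *elementary* if it has one of the forms

$$a(x)b(y)\,(s(x)-t(y))^2,\qquad a(x)b(y)\,(r(x)-r'(y))(r(x)-2r'(y)),\tag{3.1}$$

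where $a,b\ge0$, the functions $s,t$ are real-valued, and $r,r'$ take values in $2^{\mathbb Z}$. No regularity is required of these functions. A finite sum $\kappa$ of elementary kernels is called *decomposable*, and we write $\kappa\succeq0$.

Let $\mathcal P$ be the set of finite sums of kernels $a(x)b(y)$ with $a,b\ge0$. The decomposable kernels form a convex cone that contains $\mathcal P$. This cone is stable under multiplication by $\mathcal P$, under substitutions in each variable, and under exchange of the variables. A kernel that is decomposable on each member of a finite cover by product sets is decomposable: refine the cover to a partition and multiply by indicator functions.

We will often use the identity

$$2(\alpha\beta\pm ab)=(\alpha+a)(\beta\pm b)+(\alpha-a)(\beta\mp b).\tag{3.2}$$

It shows that $\alpha\beta\pm a(x)b(y)\in\mathcal P$ when $|a|\le\alpha$ and $|b|\le\beta$. It also shows that $C\pm h\in\mathcal P$ and $\Omega\pm e\succeq0$ imply $C\Omega\pm he\succeq0$.

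**Lemma 3.1.** *A polynomial that is positive on $[1,2]\times[1,2]$ is decomposable there.*

**Proof.** Near any point, the polynomial is a positive constant plus finitely many uniformly small products. By (3.2) it belongs to $\mathcal P$ on a product neighborhood of that point. Finitely many such neighborhoods cover the square. □

By a *power sum* we mean a finite real combination of the functions $s^\theta$ on $(0,\infty)$, with $\theta\in[0,2]\cap\mathbb Q$.

**Proposition 3.2.** *Let $E$ be a power sum and let $c>0$. Assume either that $E(s)\ge c(1+s^2)$, or that $E(1)=0$ and $E(s)\ge c(s-1)^2$. Then $w^2E(u/w)$ is decomposable on $(0,\infty)\times(0,\infty)$.*

**Proof.** After taking roots of $u$ and $w$, we have to decompose $P(t/t')$, where $P(s)=\sum_{i=0}^Nc_is^i$ with $N\ge3$ and $c_0,c_N>0$. On $(0,\infty)$, the polynomial $P$ is either positive or $(s-1)^2$ times a positive polynomial.

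Let $\Lambda=2^J$ be large, and put $L=\Lambda^2$. If $r,r'$ range over $L^{\mathbb Z}$ and $\sigma=r/r'$, then

$$(\sigma-1)(\sigma-\alpha)\succeq0\qquad\text{for }\alpha\in[1/L,L].\tag{3.3}$$

Indeed, write $r=\varrho^{2J}$ and $r'=\varrho'^{2J}$ with $\varrho,\varrho'\in2^{\mathbb Z}$. Then $(r-r')(r-Lr')$ is $(\varrho-\varrho')(\varrho-2\varrho')$ times an element of $\mathcal P$. This is the case $\alpha=L$. Replacing $r'$ by $r'/L$ gives the case $\alpha=1/L$, and convex combinations give the rest.

Write $t=2^i\xi r$ with $0\le i<2J$, $\xi\in[1,2)$ and $r\in L^{\mathbb Z}$, and do the same for $t'$. It suffices to treat fixed $i$ and $i'$. After multiplying $r$ by a fixed power of $L$, we have

$$t/t'=q\zeta\sigma,\qquad\zeta=\xi/\xi',$$

with a constant $q\in[1/\Lambda,\Lambda]$. Exchanging the variables and reversing $P$ if necessary, we may assume $q\ge1$. Put $e_j=q^j\sigma^j(\sigma-1)$. Then

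$$P(q\zeta\sigma)=\sigma^{N-1}P(q\zeta)-c_0e_0-\sum_{j=1}^{N-2}h_je_j+c_N\zeta^Nq\,e_{N-1},\qquad h_j=\sum_{i\le j}c_iq^{i-j}\zeta^i.\tag{3.4}$$

The first term is decomposable by Lemma 3.1. There is a constant $C$, independent of $J$, such that $C\pm h_j$ and $C-c_N\zeta^N$ belong to $\mathcal P$.

By (3.3), $e_{j+1}\succeq\beta e_j$ for all $\beta\in[q/L,qL]$, and this interval contains $[1/\Lambda,\Lambda]$. Taking $\beta=1$ shows that the $e_j$ increase. Put $\Omega=e_{N-1}-e_0\succeq0$ and $\delta=1/(\Lambda-1)$. For $1\le j\le N-2$, the choices $\beta=1/\Lambda$ and $\beta=\Lambda$ give

$$-\Omega\preceq e_{j-1}-e_j\preceq(\Lambda-1)e_j\preceq e_{j+1}-e_j\preceq\Omega.$$

Thus $\delta\Omega\pm e_j\succeq0$ for these $j$. Moreover,

$$e_0\preceq e_1\preceq\delta\Omega,\qquad qe_{N-1}\succeq(q^2/L)e_{N-2}\succeq-\delta\Omega.$$

Let $\mu=\min\{c_0,2^{-N}c_N\}$, so that $c_N\zeta^N-\mu/q\in\mathcal P$. The terms of (3.4) after the first add up to

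$$\mu\Omega-(c_0-\mu)e_0-\sum_{j=1}^{N-2}h_je_j+(c_N\zeta^N-\mu/q)\,qe_{N-1}\ \succeq\ \bigl(\mu-(c_0+NC)\delta\bigr)\Omega.$$

This is decomposable when $J$ is large. □

## 4. Definite tensors

The induction needs decompositions that survive infinitesimal errors and can be differentiated. We describe them in the ring $B=F\otimes_{\mathbb R}G$, which maps onto $F\otimes_kG$ for every common subfield $k$.

Let $\mathcal O\subset B$ be the subring generated by $O_F$ and $O_G$. The maps $\operatorname{st}$ induce a homomorphism $\operatorname{st}:\mathcal O\to\mathbb R$. Its kernel $\mathfrak n$ is generated by $\mathfrak m_F$ and $\mathfrak m_G$.

Consider $H=\sum f_i(a)g_i(b)\in B$, where $a,b$ are tuples and $f_i,g_i$ are semialgebraic functions over $\mathbb R$. We write $H\succeq0$ if the kernel $\sum f_ig_i$ is decomposable on a rectangle over $\mathbb R$ that contains $(a,b)$. By Lemma 2.1(i) with $k=\mathbb R$, this does not depend on the expression chosen for $H$. We again write $\mathcal P$ for the sums of products $ab$ with $a,b\ge0$. The relation $\succeq$ is preserved by addition and by multiplication by $\mathcal P$. By (3.2), $\varepsilon\pm n\in\mathcal P$ for all $n\in\mathfrak n$ and all real $\varepsilon>0$.

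A *pair* is an element $z=(a,b)$ of $F\times G$, and we put $\Delta z=a-b$. For a finite family $Z$ of pairs, let

$$\Omega_Z=\sum_{z\in Z}(\Delta z)^2.$$

Let $W_Z\subset B$ be the $\mathcal O$-module generated by the following elements:

(a) $\Delta z\,\Delta z'$, where $z,z'\in Z$;

(b) $b^2E(a/b)$, where $(a,b)\in Z$, $a,b>0$, and $E$ is a power sum with $E(1)=E'(1)=0$;

(c) $a^\theta b^{2-\theta}$, where $(a,0),(0,b)\in Z$, $a,b>0$, and $\theta\in[0,2]\cap\mathbb Q$.

An element $H\in W_Z$ is *$Z$-definite* if $H\succeq c\,\Omega_Z$ for some real $c>0$.

**Lemma 4.1.**

(i) *If $N\in\mathfrak nW_Z$, then $\varepsilon\Omega_Z\pm N\succeq0$ for all real $\varepsilon>0$. In particular, adding $N$ preserves $Z$-definiteness.*

(ii) *The sum of a $Z$-definite and a $Z'$-definite element is $(Z\cup Z')$-definite.*

(iii) *If $(\Delta\psi)^2\preceq C\Omega_Z$ for a pair $\psi$ and a real $C$, then every $Z$-definite element is $(Z\cup\{\psi\})$-definite.*

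(iv) *Let $u\in F$ and $w\in G$ be positive. In the two cases of Proposition 3.2, $w^2E(u/w)$ is definite for $\{(u,0),(0,w)\}$ and for $\{(u,w)\}$, respectively.*

**Proof.** Each generator $g$ satisfies $C\Omega_Z\pm g\succeq0$ for some real $C$. For (a), this follows from $(\Delta(z\pm z'))^2\succeq0$. For (b) and (c), apply Proposition 3.2 to $C(s-1)^2\pm E(s)$ and to $C(1+s^2)\pm s^\theta$. Part (i) now follows from (3.2). Parts (ii) and (iii) are immediate. For (iv), apply Proposition 3.2 to $E$ minus half of its lower bound. □

Given positive $u\in F$ and $w\in G$, call a pair $(a,b)$ *small* if $a\ll u$ and $b\ll w$.

**Lemma 4.2.** *Let $z=(a,b)$ be small with $a,b>0$, and let $\theta\ge1$ be rational. Then the small pair $\psi_\theta=(a^\theta u^{1-\theta},b^\theta w^{1-\theta})$ satisfies*

$$(\Delta\psi_\theta)^2\preceq3(\Delta z)^2+(u-w)^2.$$

**Proof.** We may assume $\theta>1$. For any pair $\psi=(uf,wf')$,

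$$uw(f-f')^2=\bigl(\Delta\psi-f(u-w)\bigr)\bigl(\Delta\psi-f'(u-w)\bigr).$$

Put $r=a/u$, $r'=b/w$ and $Z=\{z,\psi_\theta,(u,w)\}$. Applying the identity to $z$ and to $\psi_\theta$ gives

$$(\Delta z)^2-(\Delta\psi_\theta)^2\in uw\bigl[(r-r')^2-(r^\theta-r'^\theta)^2\bigr]+\mathfrak nW_Z.$$

Write $r=t^N$ and $r'=t'^N$ with $N\theta$ an integer. The bracket equals $(t-t')^2(h-h_1)(h+h_1)$, where $h$ and $h_1$ are the sums of all monomials in $t,t'$ of degree $N-1$ and $N\theta-1$, respectively. Each monomial of $h_1$ is a monomial of $h$ times an element of $\mathfrak n$, so $h\pm h_1\in\mathcal P$. Lemma 4.1(i) now gives $(\Delta z)^2-(\Delta\psi_\theta)^2+\frac12\Omega_Z\succeq0$, which is the claim. □

## 5. Leading terms

In this section $k=\mathbb R((\Gamma))$, $F=\mathbb R((\Gamma_F))$ and $G=\mathbb R((\Gamma_G))$. We denote $\mathcal O$, $\mathfrak n$ and their images in $A=F\otimes_kG$ by the same letters.

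Let $\Gamma'$ be the direct sum of $\Gamma_F$ and $\Gamma_G$ with the two copies of $\Gamma$ identified. Each ordering of $\Gamma'$ that extends the two given orderings defines a point $A\to\mathbb R((\Gamma'))$. We call these points *generic*. For positive $u\in F$ and $w\in G$ and rational $e\ge0$, put

$$\mathcal M_e=\sum_{\theta\in[0,e]\cap\mathbb Q}\mathcal O\,u^\theta w^{e-\theta}\subset A.$$

**Lemma 5.1.** *If $g\in A$ and $g\lesssim(u+w)^e$ at each generic point, then $g\in\mathcal M_e$.*

**Proof.** By Lemma 2.3(ii), $g=\sum a_ib_i$ with nonzero terms and with the $v(a_i)$ distinct modulo $\Gamma$. The elements $\delta_i=v(a_i)+v(b_i)$ of $\Gamma'$ are then distinct, so $v(g)=\min\delta_i$ at each generic point.

Let $\alpha=v(u)$ and $\beta=v(w)$. Let $\Gamma'_+$ be the sum of the nonnegative cones of $\Gamma_F$ and $\Gamma_G$, which is a pointed cone. Suppose that $\delta_i\notin\theta\alpha+(e-\theta)\beta+\Gamma'_+$ for every rational $\theta\in[0,e]$. Then $e\alpha-\delta_i$ and $e\beta-\delta_i$ are nonzero, and together with $\Gamma'_+$ they generate a pointed cone over $\mathbb Q$. Extending this cone to an ordering gives a generic point at which $(u+w)^e\ll g$, a contradiction.

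For each $i$ there are therefore $\theta$ and $\gamma\in\Gamma$ such that $v(a_i)\ge\theta\alpha+\gamma$ and $v(b_i)\ge(e-\theta)\beta-\gamma$. Moving $T^\gamma\in k$ from one factor to the other shows that $a_ib_i\in\mathcal O u^\theta w^{e-\theta}$. □

For the rest of the section, assume that $u=T^\alpha$ with $\alpha\notin\Gamma$, and that $u$ and $w$ determine the same cut in $k$. For each real $s>0$, the element $u/s$ also determines this cut, so there is a point at which $u=sw$. For $g=\sum o_\theta u^\theta w^{e-\theta}\in\mathcal M_e$, the value of $\operatorname{st}(g/w^e)$ at such a point is

$$\bar g(s)=\sum\operatorname{st}(o_\theta)s^\theta.$$

We have $g-w^e\bar g(u/w)\in\mathfrak n\mathcal M_e$.

Fix a derivation (2.1) with $\lambda(\alpha)=1$, and let it act on $A$ through the factor $F$. Then $\partial u=u$, $\partial\mathcal M_e\subset\mathcal M_e$, and $\overline{\partial g}=s\,d\bar g/ds$.

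Let $k_1$ be the real closure of $k(u)$ in $F$. There is a $k$-embedding $c\mapsto c'$ of $k_1$ in $G$ that sends $u$ to $w$. Let $I\subset A$ be the ideal generated by the elements $c-c'$, so that

$$A/I=F\otimes_{k_1}G.$$

Congruence modulo $I$ is denoted by $\equiv$. The points of $A/I$ are called *diagonal points*. At these points $u=w$.

**Lemma 5.2.**

(i) *If $\Delta z\ll w$ at all diagonal points, then $\Delta z\equiv\Delta z'$ for a small pair $z'$.*

(ii) *Let $Z$ consist of small pairs, and let $H\in W_Z$. Then the image of $H$ lies in $\mathfrak n\mathcal M_2$, and*

$$\partial H\equiv w\sum_in_i\,\Delta\psi_i,\tag{5.1}$$

*where $n_i\in\mathfrak n$ and the $\psi_i$ are small pairs with $(\Delta\psi_i)^2\preceq3\Omega_Z+(u-w)^2$.*

**Proof.** Let $z=(a,b)$. Apply Lemma 2.1(i) over $k_1$ to the inequality $|a-b|\le u$. It gives $c\in k_1$ with $|a-c|\le u$. Adding a real multiple of $u$ to $c$, we get $a-c\ll u$. Then also $b-c'\ll w$, which proves (i).

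In (ii), every generator of $W_Z$ lies in $\mathfrak n\mathcal M_2$. The elements congruent to a sum as in (5.1) form an $\mathcal O$-module $\mathcal N$. It suffices to show that $g$ and $\partial g$ lie in $\mathcal N$ for each generator $g$. Recall that $\partial a\in aO_F$.

For type (a), the entries of the pairs and their derivatives are congruent to elements of $w\mathfrak n$, which gives the claim. For type (c), $g$ is congruent to an element of $w\mathfrak n\,a$ or $w\mathfrak n\,b$, and $\partial g\in\mathcal Og$.

For type (b), both $g$ and $\partial g$ are $\mathcal O$-combinations of differences of the monomials $m_\theta=a^\theta b^{2-\theta}$. We have $m_2-m_0=(a+b)\Delta z$, where $z=(a,b)$. For $1\le\theta<2$,

$$m_\theta-m_0\equiv w\,(b/w)^{2-\theta}\Delta\psi_\theta,\qquad m_2-m_{2-\theta}\equiv w\,(a/u)^{2-\theta}\Delta\psi_\theta.$$

By Lemma 4.2, all these differences lie in $\mathcal N$. □

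The next lemma treats elements that vanish to second order on the diagonal.

**Lemma 5.3.** *Let $g\in\mathcal M_2$ satisfy $g\equiv0$, $\partial g\equiv0$ and $\bar g(s)\ge c_0(s-1)^2$ for a real $c_0>0$. Then $g$ is the image of a $Z$-definite element, where $(u,w)\in Z$ and every $(a,b)\in Z$ has $a\approx u$ and $b\approx w$.*

**Proof.** The field $\bigcup_Nk(u^{1/N})$ has divisible value group and residue field $\mathbb R$. Its henselization is therefore real closed [6, Theorem 4.3.7], and so equals $k_1$. The henselization of a local ring is a direct limit of localized standard étale algebras [16, Chapters V and VIII]. Hence any finite subset of $k_1$ lies in a field $k(t,f)$ of the following kind: $t=u^{1/N}$ with $N\ge2$, and $f\lesssim1$ is a root of a monic polynomial $P$ over the valuation ring of $k(t)$ whose derivative at $f$ is a unit. After a real translation we may assume $f\ll1$.

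Choose $t$ and $f$ so that $g$ and $\partial g$ lie in the ideal $I_0$ generated by the $c-c'$ with $c\in k(t,f)$. This ideal is generated by $\tau=t-t'$ and $f-f'$.

Write $P(X)=(X-f)P_1(X)$, and put

$$\epsilon=P_1(f')/P_1(f)\in\mathcal O,\qquad\eta=1-\epsilon\in(f-f')\mathcal O\subset\mathfrak n.$$

Each coefficient of $P$ differs from its copy in $G$ by a multiple of $\tau$, so $P(f')\in\tau A$. Thus $\epsilon(f-f')=\tau m$ for some $m\in A$, and $\epsilon I_0\subset\tau A$.

Write $\epsilon g=\tau h_1$. Applying $\partial$ and using $\partial\tau=t/N$, we find that $h_1\in I_0$. Hence $\epsilon^2g=\tau^2h_2$ for some $h_2\in A$, and

$$g=(\epsilon+\eta)^2g=\tau^2h_2+2\tau\eta h_1+\eta^2g.\tag{5.2}$$

At generic points $v(u)\ne v(w)$, so $\tau\approx t+t'$ there. Lemma 5.1 gives $h_1\in\mathcal M_{2-1/N}$, $h_2\in\mathcal M_{2-2/N}$ and $tm\in\mathcal O$. Since $tm\ll1$ at generic points, we have $tm\in\mathfrak n$.

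Put

$$\sigma=tf-t'f'=t(f-f')+f'\tau=t'(f-f')+f\tau.$$

Then $\sigma=\eta\sigma+(tm+\epsilon f')\tau$. It follows that $\sigma$, $t\eta$ and $t'\eta$ all lie in $\mathfrak n\sigma+\mathfrak n\tau$. Let

$$V=\mathcal M_{2-2/N}\,\tau^2+\mathcal M_{2-2/N}\,\tau\sigma+\mathcal M_{2-2/N}\,\sigma^2.$$

Every monomial of $h_1$ has a factor $t$ or $t'$, and every monomial of $g$ has a factor $t^2$ or $t'^2$. So the last two terms of (5.2) lie in $\mathfrak nV$. Since $\bar g=(s^{1/N}-1)^2\bar h_2$, we obtain

$$g\in w^2\bar g(u/w)+\mathfrak nV.$$

Let $Z$ consist of $(u,w)$ and the two pairs $z_\pm=(u(1\pm f)^N,w(1\pm f')^N)$. The $N$th roots of the entries of $z_\pm$ differ by $\tau\pm\sigma$. The three squares $\tau^2$ and $(\tau\pm\sigma)^2$ have the same real span as $\tau^2,\tau\sigma,\sigma^2$. Using generators of type (b), we see that $V$ lies in the image of $W_Z$. We also have $(\Delta z_\pm)^2\in(u-w)^2+\mathfrak nV$.

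Put $E(s)=\bar g(s)-\frac12c_0(s-1)^2$. Then

$$g\in w^2E(u/w)+\tfrac16c_0\,\Omega_Z+\mathfrak nV.$$

Parts (i) and (iv) of Lemma 4.1 complete the proof. □

## 6. Convex polynomials

Let $p$ be a convex polynomial of degree at most $\nu$. Let $D$ be given by (1.1), and put $d=\sqrt D$. The constants in the next lemma depend only on the degree and the number of variables. By Tarski's principle, the lemma therefore holds over every real closed field containing $\mathbb R$.

**Lemma 6.1.**

(i) *Let $P$ be a nonnegative convex polynomial with $P(0)=0$. Then its coefficients are $\lesssim\max_jP(e_j)$, where the $e_j$ are the unit vectors.*

(ii) $d(x,y)\approx d(y,x)$.

(iii) $\langle e,\nabla p(x)-\nabla p(y)\rangle\lesssim d(x,y)\,\bigl[d(x_0,x)+d(x_0,y)+d(x_0,x_0+e)\bigr]$.

(iv) $d(x_0,x)-d(x_0,y)\lesssim d(x,y)\lesssim d(x_0,x)+d(x_0,y)$.

**Proof.** On the unit simplex we have $0\le P\le\max_jP(e_j)$, so (i) follows from the equivalence of norms. For (ii), apply (i) to $P(t)=D(y+t(x-y),y)$, and note that $D(y,x)=P'(1)-P(1)$.

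Let $R$ be the bracket in (iii). Apply (i) to

$$D\bigl(x_0+t_1(x-x_0)+t_2(y-x_0)+t_3e,\ x_0\bigr).$$

This gives $\langle e,\nabla^2p\,e\rangle\lesssim R^2$ on the segment from $y$ to $x$. The mean of $\langle x-y,\nabla^2p\,(x-y)\rangle$ over that segment is $D(x,y)+D(y,x)$. The Cauchy–Schwarz inequality now gives (iii).

Finally,

$$D(x_0,x)-D(x_0,y)=D(y,x)+\langle x_0-y,\nabla p(y)-\nabla p(x)\rangle.$$

By (iii) with base point $y$, this is $\lesssim d(x,y)[d(x,y)+d(x_0,y)]$. If $d(x_0,x)+d(x_0,y)>d(x,y)$, division by this sum gives the first inequality in (iv). Otherwise that inequality is trivial. The second follows from the first and (ii) by permuting the three points. □

The next lemma finds a center in $k^n$ for a vector $x\in F^n$.

**Lemma 6.2.** *Let $k\subset F$ be Hahn fields as in Section 5, let $p$ be a convex polynomial over $k$, and let $x\in F^n$. Using Lemma 2.3(ii), write*

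$$x=x_0+\sum_{j=1}^ra_jx_j,\qquad x_0,\dots,x_r\in k^n,$$

*where $0,v(a_1),\dots,v(a_r)$ are distinct modulo $\Gamma$. Put $u=d(x_0,x)$. Then the coefficients of*

$$P(t)=D\Bigl(x_0+\sum_jt_ja_jx_j,\ x_0\Bigr)$$

*are $\lesssim u^2$, and either $u=0$ or $v(u)\notin\Gamma$.*

**Proof.** Choose $\lambda$ in (2.1) so that the numbers $\lambda(v(a_j))$ are distinct. For $i=1,\dots,r$, let $t^{(i)}$ be the vector with coordinates $(e^{i\partial}a_j)/a_j$. Then

$$P(t^{(i)})=e^{i\partial}D(x,x_0)\approx u^2.$$

The standard parts of these vectors form an invertible Vandermonde matrix, so the vectors are a basis of $O_F^r$. Applying Lemma 6.1(i) in this basis gives the bound on the coefficients. Applying it in the standard basis then gives $u^2\approx\max_jP(e_j)$. Now

$$P(e_j)=\sum_{l\ge2}c_{jl}a_j^l,\qquad c_{jl}\in k.\tag{6.1}$$

The nonzero terms of this sum have distinct valuations, none of them in $\Gamma$. This proves the last claim. □

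For $x\in F^n$ and $y\in G^n$, formula (1.1) defines an element $D\in A$. The induction requires that we allow squared differences to be subtracted from it.

**Proposition 6.3.** *Let $p$ be a convex polynomial over $k$, and let $x\in F^n$ and $y\in G^n$. Let $Z_0$ be a finite family of pairs, put $\kappa=D-\Omega_{Z_0}\in A$, and let $\rho\in F$ and $\rho'\in G$ be nonnegative. Assume that*

$$\kappa\ge cD\quad\text{and}\quad D\lesssim(\rho+\rho')^2\quad\text{everywhere},$$

*where $c>0$ is real. Then $\kappa$ is the image of a $Z$-definite element of $B$, for a family $Z$ whose entries are $\lesssim\rho+\rho'$ everywhere.*

**Proof.** We use induction on the transcendence degree $m$ of $k(x)$ over $k$, for all fields $k$ at once. When $m=0$, the proof ends in Step 2 with $u=0$.

*Step 1: Reduction to Hahn fields.* The conclusion asserts goodness in the sense of Section 2. The auxiliary tuples consist of the entries of $Z$ and the factors occurring in the coefficients from $\mathcal O$. Definiteness means that these tuples lie in a suitable rectangle over $\mathbb R$. By Lemma 2.1(ii), the remaining requirements are an equation and inequalities that hold everywhere.

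By Lemma 2.1(i), the hypotheses hold on a rectangle over $k$ containing the data. We may choose this rectangle so that it confines $x$ to a variety of dimension $m$. By Lemmas 2.2 and 2.3(i), it is then enough to treat the case where $k$, $F$ and $G$ are Hahn fields.

*Step 2: The largest scale.* Take $x_0$ and $u$ from Lemma 6.2, and put $w=d(x_0,y)\in G$. Writing $d$ for $d(x,y)$, we have

$$u-w\lesssim d\lesssim u+w,\qquad cd^2\le\kappa\le d^2\qquad\text{everywhere}.\tag{6.2}$$

If $u=w=0$, then $\kappa=0$. Otherwise, suppose that $u=0$, or that $u$ and $w$ do not determine the same cut in $k$. Since $u=0$ or $v(u)\notin\Gamma$, we have $u\ll w$ everywhere or $w\ll u$ everywhere. In the first case $\kappa/w^2\approx1$. Lemma 5.1 with $e=0$ gives $\kappa=ow^2$ with $o\in\mathcal O$ and $\operatorname{st}o>0$, so we may take $Z=\{(0,w)\}$. The second case is symmetric.

We may thus assume that $u$ and $w$ determine the same cut, and by Lemma 2.3(i) that $u$ is a monomial. The notation of Section 5 now applies.

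All pairs $(a,b)$ constructed below have $a\lesssim u$ and $b\lesssim w$, and this implies the required bound on their entries. Indeed, evaluating at a point where $u=2w$ shows that $u\lesssim\rho$ in $F$ or $w\lesssim\rho'$ in $G$. In either case, $u-w\lesssim\rho+\rho'$ gives $u+w\lesssim\rho+\rho'$ everywhere.

By (6.2) and Lemma 5.1, we have $\kappa,D\in\mathcal M_2$, and $\bar\kappa(s)\ge c'(s-1)^2$ for a real $c'>0$. If $\bar\kappa(1)>0$, parts (i) and (iv) of Lemma 4.1 apply with $Z=\{(u,0),(0,w)\}$. Assume from now on that $\bar\kappa(1)=0$, and put $\gamma=\frac12\bar\kappa''(1)>0$.

Then $\bar D(1)=0$, so $D$ is congruent to an element of $w^2\mathfrak n$. Hence there are nonnegative $\rho_1\ll u$ in $F$ and $\rho_1'\ll w$ in $G$ such that

$$d\le\rho_1+\rho_1'\quad\text{at all diagonal points}.\tag{6.3}$$

*Step 3: The first derivative.* In the notation of Lemma 6.2,

$$\partial D=\sum_j\partial a_j\,\langle x_j,\nabla p(x)-\nabla p(y)\rangle.$$

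If all the $c_{jl}$ in (6.1) vanish, the $j$th term is zero, as Lemma 6.1(iii) shows when applied to arbitrary multiples of $x_j$. Otherwise put

$$r_j=\min_{c_{jl}\ne0}\bigl(u^2/|c_{jl}|\bigr)^{1/l}\in k_1.$$

Then $a_j\lesssim r_j$ and $d(x_0,x_0+r_jx_j)\lesssim u$. By Lemma 6.1(iii), the pair

$$\xi_j=\bigl(r_j\langle x_j,\nabla p(x)\rangle/u,\ \ r_j'\langle x_j,\nabla p(y)\rangle/w\bigr)$$

satisfies $\Delta\xi_j\lesssim d$ at diagonal points. The $j$th term of $\partial D$ is congruent to $w(\partial a_j/r_j)\Delta\xi_j$, where $\partial a_j/r_j\in O_F$.

For $z\in Z_0$ we have $|\Delta z|\le d$, so $\Delta z\in\mathcal M_1$. Hence $\partial((\Delta z)^2)$ is congruent to an element of $w\mathcal O\,\Delta z$.

Altogether, $\partial\kappa\equiv w\sum_{\xi\in\Xi}o_\xi\Delta\xi$ for a finite family $\Xi$, with $o_\xi\in\mathcal O$ and $\Delta\xi\lesssim d$ at diagonal points. By (6.3) and Lemma 5.2(i), we may take these pairs to be small. Define the small pair $\beta=(\beta_1,\beta_2)=\frac12\sum\operatorname{st}(o_\xi)\,\xi$. Then

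$$\partial\kappa\equiv2w\,\Delta\beta+w\sum_{\xi\in\Xi}n_\xi\Delta\xi,\qquad n_\xi\in\mathfrak n.\tag{6.4}$$

*Step 4: Completing the square.* Consider a diagonal point with values in $M$. By Lemma 2.3(i), we may assume that $M$ is a Hahn field over $F$. For $h\in\mathfrak m_M$, replacing the embedding of $F$ by $e^{h\partial}$ gives another point of $A$. Denote the values of $\kappa$ and $x$ at that point by $\kappa_h$ and $x_h$. The value of $u$ there is $e^hw$, so (6.2) gives $wh\lesssim d(x_h,y)$.

We also have $d(x_h,x)\lesssim wh$. Indeed, $D(x_h,x)$ is the Bregman distance of the polynomial $P$ of Lemma 6.2 between $(1,\dots,1)$ and a vector that differs from it by $\lesssim h$. By Lemma 6.1(iv), there is therefore a real $c_1\in(0,\gamma)$, independent of the point and of $h$, such that

$$\kappa_h\ge c_1(d^2+w^2h^2).$$

On the other hand, let $b$ be the value of $\partial\kappa/(2w)$ at the diagonal point. Then $b\ll w$, and (2.2) gives

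$$\kappa_h=\kappa+2b\,wh+(\gamma+\iota)w^2h^2,\qquad\iota\ll1.$$

Put $\gamma_0=\gamma-c_1/2$ and choose $h=-b/(\gamma_0w)$. We obtain $\kappa-b^2/\gamma_0\ge c_1d^2$. By (6.4), $b^2-(\Delta\beta)^2\ll d^2$, so

$$\kappa-(\Delta\beta)^2/\gamma_0\ge\tfrac12c_1d^2\quad\text{at all diagonal points}.\tag{6.5}$$

Now put $\tilde u=u+\beta_1/\gamma_0$, $\tilde w=w+\beta_2/\gamma_0$ and $E=(\gamma_0/\gamma)\bar\kappa$. By Lemma 4.1(iv), the element

$$H_0=\tilde w^2E(\tilde u/\tilde w)$$

is $\{(\tilde u,\tilde w)\}$-definite. Its image lies in $\mathcal M_2$, and $\bar H_0=E$.

Let $N$ be a common denominator of the exponents of $E$. Then $H_0$ is $(\tilde u^{1/N}-\tilde w^{1/N})^2$ times a real form of degree $2N-2$ in $\tilde u^{1/N}$ and $\tilde w^{1/N}$. This form has the value $N^2\gamma_0$ at $(1,1)$. Introduce the small pair

$$\zeta=\Bigl(Nu\bigl[(\tilde u/u)^{1/N}-1\bigr],\ Nw\bigl[(\tilde w/w)^{1/N}-1\bigr]\Bigr).$$

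It satisfies $\Delta\zeta\equiv Nw^{1-1/N}(\tilde u^{1/N}-\tilde w^{1/N})$. Consequently, for some $n_1,n_2,n_3\in\mathfrak n$,

$$H_0\equiv(\gamma_0+n_1)(\Delta\zeta)^2,\qquad\partial H_0\equiv(2\gamma_0+n_2)w\,\Delta\zeta,\qquad\Delta\beta\equiv(\gamma_0+n_3)\Delta\zeta.\tag{6.6}$$

In particular $\Delta\zeta\lesssim d$ at diagonal points. We add $\zeta$ to the family $\Xi$.

*Step 5: Induction and lifting.* By (6.5) and (6.6), for a sufficiently small real $\delta>0$ the element

$$\kappa_1=\kappa-\gamma_0(\Delta\zeta)^2-\delta\,\Omega_\Xi$$

satisfies $\kappa_1\ge\frac14c_1D$ at all diagonal points. It is again $D$ minus a sum of squared differences. Since $u$ is algebraic over $k(x)$ and transcendental over $k$, the transcendence degree of $k_1(x)$ over $k_1$ is smaller than that of $k(x)$ over $k$.

Apply the induction hypothesis in $F\otimes_{k_1}G$, with the bound (6.3). It gives a $Z_1$-definite element $H_1\in B$ with $H_1\equiv\kappa_1$, where $Z_1$ consists of small pairs. Put $Z_2=Z_1\cup\Xi$. By Lemma 4.1, the element

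$$H_2=H_1+\delta\,\Omega_\Xi-n_1(\Delta\zeta)^2$$

is $Z_2$-definite. By (6.6), $H_0+H_2\equiv\kappa$.

By (6.4), (6.6) and Lemma 5.2(ii),

$$\partial(\kappa-H_0-H_2)\equiv w\sum_in_i'\,\Delta\psi_i,$$

where $n_i'\in\mathfrak n$ and the $\psi_i$ are small pairs with $(\Delta\psi_i)^2\preceq3\Omega_{Z_2}+(u-w)^2$. Put

$$R=(u-w)\sum_in_i'\,\Delta\psi_i,\qquad g=\kappa-H_0-H_2-R\in A.$$

Then $g\equiv0$ and $\partial g\equiv0$. The images of $H_2$ and $R$ lie in $\mathfrak n\mathcal M_2$, so $g\in\mathcal M_2$ and $\bar g=(1-\gamma_0/\gamma)\bar\kappa$. By Lemma 5.3, $g$ is the image of a $Z_3$-definite element $H_3$, with $(u,w)\in Z_3$.

Let $Z$ consist of $Z_2$, $Z_3$, $(\tilde u,\tilde w)$ and the $\psi_i$. By Lemma 4.1(ii) and (iii), $H_0+H_2+H_3$ is $Z$-definite. Since $R\in\mathfrak nW_Z$, so is $H_0+H_2+H_3+R$. The image of this element is $\kappa$. □

**Theorem 6.4.** *For all $n$ and $\nu$ there is an $m$ such that the Bregman distance of every convex polynomial on $\mathbb R^n$ of degree at most $\nu$ is a sum of $m$ elementary kernels.*

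**Proof.** Let $p$ be a convex polynomial over any $k$. Let $\mathcal R$ consist of the sets

$$\{(x,a,y,b)\mid a\in Y,\ b\in Y',\ D(x,y)=\langle a,b\rangle\},$$

where $Y\times Y'$ is a rectangle over $\mathbb R$ on which the inner product is decomposable. Apply Proposition 6.3 with $Z_0$ empty, $\rho=d(0,x)$ and $\rho'=d(0,y)$. It shows that every $(x,y)$ is good. By Lemma 2.2, finitely many good rectangles cover $k^n\times k^n$. For $k=\mathbb R$, it follows that $D$ is decomposable. The number of terms is bounded in terms of the finite list of rectangles $Y\times Y'$ that is used.

Suppose that there were real convex polynomials $p_i$, with the given $n$ and $\nu$, that need more than $i$ terms. They define a convex polynomial over a nonprincipal ultrapower $k$ of $\mathbb R$. The existence of a cover of a given format, with a given list of real rectangles, is a first-order property of the coefficients. A cover over $k$ would therefore give covers with the same list for infinitely many $p_i$. This is a contradiction. □

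## 7. K-convex polynomials

**Theorem 7.1.** *The epigraph of every convex polynomial on $\mathbb R^n$ is $Q$-representable, and the number of copies of $Q$ is bounded in terms of $n$ and the degree. More generally, if $K\subset U$ is a polyhedral cone and $f:\mathbb R^n\to U$ is a $K$-convex polynomial mapping, then $\operatorname{epi}_Kf$ is $Q$-representable.*

**Proof.** We have

$$(s-t)^2=\langle(1,s,s^2),(t^2,-2t,1)\rangle,\qquad(r-r')(r-2r')=\langle(1,r,r^2),(2r'^2,-3r',1)\rangle.$$

In the first formula we may assume $s\le0$. To arrange this, split the kernel in two according to the sign of $s(x)$, and replace $(s,t)$ by $(-s,-t)$ in one part. The first vector in each inner product then belongs to $Q$. The second vector is nonnegative on $Q$, because $\varphi$ lies above the parabola and above each of its own linear pieces.

Theorem 6.4 thus gives $D(x,y)=\langle a(x),b(y)\rangle$, where $a(x)\in Q^m$, each $b(y)$ is nonnegative on $Q^m$, and $m$ is bounded as stated. Let $L$ be the affine set of all $(x,u,\mu,a)$ such that

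$$u-p(y)-\langle\nabla p(y),x-y\rangle=\mu+\langle a,b(y)\rangle\qquad\forall y\in\mathbb R^n.$$

If $u\ge p(x)$, these equations hold with $\mu=u-p(x)\ge0$ and $a=a(x)$. Conversely, if they hold with $\mu\ge0$ and $a\in Q^m$, then $y=x$ gives $u\ge p(x)$. The condition $\mu\ge0$ says that $\mu$ is the first coordinate of an element of one more copy of $Q$. This proves the first claim.

If $K=\{u\mid\langle u_i^*,u\rangle\le0,\ i=1,\dots,l\}$, then the polynomials $\langle u_i^*,f\rangle$ are convex [15, Section 6]. The set $\operatorname{epi}_Kf$ is given by the inequalities $\langle u_i^*,f\rangle(x)\le\langle u_i^*,u\rangle$, and we represent each of them as above. □

The theorem can be restated in terms of compositions. Let $\Phi:\mathbb R^2\rightrightarrows\mathbb R$ be the sublinear mapping with graph $Q$, and let $S_{f,K}(x)=f(x)-K$ be the profile mapping of [15]. If $\operatorname{epi}_Kf$ is the projection of $L\cap(\mathbb R^n\times U\times Q^m)$, then

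$$S_{f,K}=T_2\circ(\mathrm{id}\times\Phi\times\dots\times\Phi)\circ T_1,$$

where

$$T_1(x)=\{((x,\xi),\xi)\mid\xi\in\mathbb R^{2m}\},\qquad T_2((x,\xi),\eta)=\{u\mid(x,u,(\xi_i,\eta_i)_{i=1}^m)\in L\}.$$

Both $T_1$ and $T_2$ have affine graphs. By [15, Lemma 2.1], mappings with $Q$-representable graphs are closed under composition. Thus $\Phi$ also generates every composition of mappings whose graphs are given by finitely many convex polynomial inequalities.

We end with the converse. The Ramsey argument in its proof follows Averkov [2] and Saunderson [18], who extended a theorem of Fawzi [7].

**Theorem 7.2.** *For a closed convex semialgebraic cone $K\subset U$, the following are equivalent.*

(i) *$K$ is polyhedral.*

(ii) *The $K$-epigraph of every $K$-convex polynomial mapping is $Q$-representable.*

(iii) *For every $K$-convex quadratic mapping $f:\mathbb R^2\to U$, the set $\operatorname{epi}_Kf$ is the projection of $L\cap(\mathbb R^2\times U\times C_1\times\dots\times C_m)$ for some affine set $L$ and some convex cones $C_l\subset\mathbb R^3$.*

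**Proof.** By Theorem 7.1, it remains to show that (iii) fails when $K$ is not polyhedral.

Outside a nowhere dense subset, the relative boundary of $-K$ is a finite union of connected smooth hypersurfaces. They cannot all be flat, since $K$ is not polyhedral. Let $U_0$ be spanned by a smooth boundary point, a tangent direction of nonzero curvature there, and a relative interior point. In suitable coordinates $(\lambda,s,r)$ on $U_0$, the section $\lambda=1$ of $-K$ is given near $(1,0,0)$ by

$$r\ge g(s),\qquad g(s)=s^2-as^3+O(s^4).$$

For a large real $b$, define

$$f(x)=(x_1^2-ax_1x_2+bx_2^2,\ x_1x_2,\ x_2^2)\in U_0.$$

After scaling to $\lambda=1$, the nonzero values of $f$ lie on the ellipse $r(1+as)=s^2+br^2$, which shrinks to the origin as $b\to\infty$. For large $b$ we have $r\ge s^2/2$ on this ellipse, and hence

$$r(1+as)\ge s^2+\tfrac14bs^4\ge g(s)(1+as).$$

Thus $f$ takes its values in $-K$. Being a homogeneous quadratic mapping, it is $K$-convex.

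For small $\theta$, the linear function

$$\ell_\theta=r-g'(\theta)s+(\theta g'(\theta)-g(\theta))\lambda$$

is nonnegative on $-K\cap U_0$. Subtract from $\ell_\theta(u)$ the tangent of $\ell_\theta\circ f$ at $y$, evaluated at $x$. This gives an affine function of $(x,u)$ that is nonnegative on $\operatorname{epi}_Kf\cap(\mathbb R^2\times U_0)$. Its value at $(x,f(x))$ is $\ell_\theta(f(x-y))$.

Suppose that (iii) holds, and restrict $u$ to $U_0$. Replace each $C_l$ by the cone generated by the $l$th components of the feasible points. Then $L$ meets the relative interior of the product. By duality [17, Theorem 31.1], an affine function that is nonnegative on the feasible set agrees on $L$ with a nonnegative constant plus linear functions that are nonnegative on the $C_l$. Therefore $\ell_\theta(f(x-y))$, as a kernel in $x$ and $(\theta,y)$, is a sum of $m+1$ nonnegative kernels of rank at most three.

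Take $x=(j,\varepsilon j^2)$, $y=(i,\varepsilon i^2)$ and $\theta=\varepsilon(i+h)$, where $1\le i,j,h\le N$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. The kernel tends to $(j-i)^2(j-h)^2$. The summands are nonnegative and bounded, so they converge along a subsequence. For every $N$, the matrix with rows $j$, columns $(i,h)$ and entries $(j-i)^2(j-h)^2$ is thus a sum of $m+1$ nonnegative matrices of rank at most three.

Color each triple $i<j<h$ by a summand that is positive at the corresponding entry. For large $N$, Ramsey's theorem gives nine indices whose triples all have the same color. Renumber them $1,\dots,9$ and consider that summand. Its column $(i,h)$ vanishes in rows $i$ and $h$ and is positive in the rows between them.

Any three rows $i<j<h$ among $2,4,6,8$ are linearly independent, as the columns $(i,h)$, $(1,h)$ and $(1,9)$ show. Hence any three of them span the row space, and the four rows satisfy a linear relation with no zero coefficient. The column indexed by any two of the four is nonzero, so it is positive in the other two rows. It follows that every two coefficients of the relation have opposite signs, which is impossible. □

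## References

[1] A. A. Ahmadi, P. A. Parrilo: A convex polynomial that is not sos-convex, Math. Programming 135 (2012) 275–292.

[2] G. Averkov: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom. 3 (2019) 128–151.

[3] A. Ben-Tal, A. Nemirovski: Lectures on Modern Convex Optimization, SIAM, 2001.

[4] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer-Verlag, 1998.

[5] J. Bruna, A. Nagel, S. Wainger: Convex hypersurfaces and Fourier transforms, Ann. of Math. 127 (1988) 333–365.

[6] A. J. Engler, A. Prestel: Valued Fields, Springer-Verlag, 2005.

[7] H. Fawzi: On representing the positive semidefinite cone using the second-order cone, Math. Programming 175 (2019) 109–118.

[8] J. Gouveia, P. A. Parrilo, R. R. Thomas: Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

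[9] M. Grant, S. Boyd, Y. Ye: Disciplined convex programming, In: L. Liberti, N. Maculan (eds.): Global Optimization: From Theory to Implementation, Springer (2006) 155–210.

[10] J. W. Helton, J. Nie: Semidefinite representation of convex sets, Math. Programming 122 (2010) 21–64.

[11] I. Kaplansky: Maximal fields with valuations, Duke Math. J. 9 (1942) 303–321.

[12] A. N. Kolmogorov: On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957) 953–956.

[13] B. H. Neumann: On ordered division rings, Trans. Amer. Math. Soc. 66 (1949) 202–252.

[14] J. Nie: Polynomial matrix inequality and semidefinite representation, Math. Oper. Res. 36 (2011) 398–415.

[15] T. Pennanen: Graph-convex mappings and K-convex functions, J. Convex Analysis 6(2) (1999) 235–266.

[16] M. Raynaud: Anneaux Locaux Henséliens, Lecture Notes in Math. 169, Springer-Verlag, 1970.

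[17] R. T. Rockafellar: Convex Analysis, Princeton University Press, 1970.

[18] J. Saunderson: Limitations on the expressive power of convex cones without long chains of faces, SIAM J. Optim. 30 (2020) 1033–1047.

[19] C. Scheiderer: Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[20] C. Scheiderer: Second-order cone representation for convex sets in the plane, SIAM J. Appl. Algebra Geom. 5 (2021) 114–139.

[21] C. Scheiderer: Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121 (2025).

[22] M. Yannakakis: Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
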